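\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{times}

\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\def\eps{\varepsilon}
\def\p{\mathcal{P}}
\def\wp{\operatorname{wp}}
\def\wh{\widehat}

\title{First-Order Robustness of Knockout Draws\\ by a Single Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix the draw of a balanced knockout tournament and allow every pairwise winning probability to be wrong by at most $\eps$. Chatterjee, Ibsen-Jensen and Tkadlec showed that the worst resulting drop in a player's chance of winning can be computed, to first order in $\eps$, in polynomial time. We give a simpler proof. Once the distinguished player is replaced by a vector of prizes, the first-order drop is the sum of the drops in the two halves and an explicit term for the final. This recursion is both the proof and the algorithm, and it treats deterministic, probabilistic and mixed inputs alike. For $N$ players it takes $O(N^2)$ arithmetic operations, where the original algorithm takes $O(N^4)$. We also show that the first-order value is within $N^2\eps^2$ of the true drop, provided that $\eps$ is at most the smallest positive pairwise probability.
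\end{abstract}

\section{Introduction}

\noindent{\em Tournaments and draws.}
In a balanced knockout tournament, $N=2^n$ players start at the leaves of a complete binary tree, and the winner of each match moves one level up. The assignment of players to leaves is the \emph{draw}. Together with a matrix $P$ of pairwise winning probabilities, the draw determines the chance that a distinguished player $i^*$ reaches the root.

\smallskip\noindent{\em Robustness question.}
Since $P$ is usually an estimate, Chatterjee, Ibsen-Jensen and Tkadlec~\cite{CIT} asked how far this chance can fall when an adversary moves each entry of $P$ by at most $\eps$. The largest possible fall is the \emph{drop} $d_\eps$. Its linear term in $\eps$ is denoted by $\wh d_\eps$.

\smallskip\noindent{\em Previous results.}
The main theorem of~\cite{CIT} (Theorem~2 in the arXiv version, whose numbering we use) says that $\wh d_\eps$ is computable in polynomial time. Its proof has three parts.
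\begin{enumerate}
\item[(a)] The winning probability is multilinear in $P$, so some worst perturbation is extreme in every entry (Lemma~4).
\item[(b)] For deterministic $P$, the problem is reduced to counting ``crucial'' matches, which takes $O(N\log N)$ steps (Lemmas~5 and~6).
\item[(c)] For probabilistic $P$, Taylor's theorem expresses $\wh d_\eps$ through $\binom N2$ partial derivatives. Each is found by its own symbolic evaluation of the tournament, in $O(N^4)$ steps overall (Lemmas~7 and~8).
\end{enumerate}
Part (c) is written out for matrices with no entry equal to $0$ or $1$. Its formula needs an adjustment when such entries occur (see Example~\ref{ex}).

\smallskip\noindent{\em Our results.}
The contributions of this note are as follows.
\begin{enumerate}
\item {\em A simpler proof.} We prove the theorem for all comparison matrices from one short lemma, which looks only at the final. The idea is to let a spectator collect a prize $h_i$ if player $i$ wins. Seen from either half of the draw, the rest of the tournament is then just another prize vector, so induction applies. We need no extreme perturbations, no multilinearity, no separate algorithm for derivatives, and no division into deterministic and probabilistic cases. The only analytic step is to multiply out a product of three factors.
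\item {\em By-products.} The recursion takes $O(N^2)$ arithmetic operations, and on deterministic inputs it recovers the bound $O(N\log N)$. It also gives $|d_\eps-\wh d_\eps|\le N^2\eps^2$ whenever $\eps$ is at most the smallest positive entry of $P$. The corresponding accuracy claim is made in~\cite{CIT} without proof.
\end{enumerate}
The whole proof of the main theorem is on the first pages of Section~\ref{sec:alg}, before its subsections begin.

\subsection{Related Work}
The closest work is~\cite{CIT}, to which the problem, the theorem and Corollary~\ref{cor} are due. Like their proof, ours linearizes and uses the fact that different pairs of players can be perturbed independently. We know of no other proof in the literature.

The bottom-up computation of winning probabilities is standard; see~\cite{VAS}, and~\cite{BMS} for earlier sources. Passing expected prizes down the tree is backward induction, and it can also be read as reverse-mode differentiation~\cite{BS}, which Darwiche~\cite{Dar} applied to Bayesian networks. Indeed, the $O(N^2)$ bound alone could be obtained by adding the Baur--Strassen theorem~\cite{BS} to the argument of~\cite{CIT}. Here we instead apply the induction to the worst-case drop itself, which replaces that argument. For Markov chains, first-order worst-case bounds are studied in~\cite{CFRS}. Other notions of robustness in tournaments appear in~\cite{BGRS,BCGJS}, and~\cite{Suk} surveys the area.

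\section{Preliminaries}

\subsection{Definitions}
We use the model of~\cite{CIT}, with players $[N]=\{1,\dots,N\}$ and $N=2^n\ge2$.

\begin{definition}[Comparison matrices]
A \emph{comparison matrix} $P$ has entries $P_{ij}\in[0,1]$, for distinct $i,j\in[N]$, with $P_{ij}+P_{ji}=1$. It is \emph{deterministic} if every entry is $0$ or $1$. Its smallest positive entry is denoted by $\xi(P)$. Numbers given as input to an algorithm are rational and written in binary.
\end{definition}

\begin{definition}[Draws and subtournaments]
A \emph{draw} $\sigma$ places the players bijectively on the leaves of a complete binary tree. At each inner node the winners $i,j$ of the two subtrees meet, and $i$ advances with probability $P_{ij}$, using fresh randomness. A \emph{subtournament} $T$ is the subtree rooted at a node, and we identify it with its set of players. If $|T|>1$, the two subtrees below its root are its \emph{halves}, and the match at its root is its \emph{final}.
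\end{definition}

\begin{definition}[Winning probabilities]
The column vector $x_T\in[0,1]^T$ is the distribution of the winner of $T$. We write $\wp(i,P,\sigma)=x_{[N]}(i)$.
\end{definition}

\subsection{Previous Results}
If $T$ is a single player, then $x_T=(1)$. If $T$ has halves $L$ and $R$, conditioning on the opponent in the final gives the familiar rule~\cite{VAS}
\begin{equation}\label{eq:up}
x_T(i)=x_L(i)\sum_{j\in R}x_R(j)\,P_{ij}\qquad(i\in L),
\end{equation}
and likewise with $L$ and $R$ exchanged. In particular, the entries of $x_T$ are integer polynomials of degree at most $|T|-1$ in the entries of $P$.

The next result is used only in Corollary~\ref{cor}.

\begin{theorem}[\cite{AGMM}]\label{thm:tfp}
Given a deterministic $P$ and a player $i^*$, it is NP-complete to decide whether some draw makes $i^*$ the winner.
\end{theorem}

\section{Robustness: An Example and the Questions}

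\begin{definition}[Drop and slope]
Let $\p(P,\eps)$ be the set of comparison matrices $P'$ with $|P'_{ij}-P_{ij}|\le\eps$ for all $i\ne j$. The \emph{drop} is
\[
d_\eps(i^*,P,\sigma)=\sup_{P'\in\p(P,\eps)}\bigl(\wp(i^*,P,\sigma)-\wp(i^*,P',\sigma)\bigr).
\]
If $d_\eps(i^*,P,\sigma)=s\eps+O(\eps^2)$ as $\eps\to0^+$, we call $s$ the \emph{slope} and put $\wh d_\eps(i^*,P,\sigma)=s\eps$.
\end{definition}

We shall prove that the slope always exists. In~\cite{CIT}, $\wh d_\eps$ is the linear term of the polynomial that expresses $d_\eps$ for small $\eps$. Any such polynomial has linear term $s\eps$, so the two definitions agree.

\subsection{Example}

\begin{example}\label{ex}
Let $\sigma=(1,2,3,4)$, $i^*=1$, $P_{12}=P_{13}=1$, $P_{14}=0$ and $P_{23}=P_{24}=P_{34}=\frac12$. Then
\[
\wp(1,P',\sigma)=P'_{12}\bigl(P'_{34}P'_{13}+(1-P'_{34})P'_{14}\bigr).
\]
For $\eps\le\frac12$ the minimum over $\p(P,\eps)$ is $(1-\eps)^2(\frac12-\eps)=\frac12-2\eps+O(\eps^2)$, so the slope is $2$. The absolute values of the partial derivatives at $P$ add up to $\frac52$. The difference arises because the adversary would like to lower $P_{14}$, which is already $0$.
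\end{example}

\subsection{Computational Questions}
Besides computing $\wh d_\eps$ for a given draw, \cite{CIT} considers the search for a robust draw.

\begin{problem}[RPTFP and RTFP]
The \emph{robust probabilistic tournament fixing problem} (RPTFP) takes $P$, $i^*$ and numbers $q,c$. It asks whether some draw $\sigma$ has $\wp(i^*,P,\sigma)\ge q$ and slope at most $c$. The \emph{robust tournament fixing problem} (RTFP) is the case where $P$ is deterministic, $q=1$ and $c\in\mathbb N$.
\end{problem}

\section{Algorithm}\label{sec:alg}

\begin{theorem}\label{thm:main}
For every comparison matrix $P$, draw $\sigma$ and player $i^*$, the slope exists and can be computed with $O(N^2)$ arithmetic operations and comparisons. For rational $P$ and $\eps$, the value $\wh d_\eps(i^*,P,\sigma)$ can be computed in time polynomial in the length of the input.
\end{theorem}

Fix $P$ and $\sigma$. A prime marks a quantity computed from $P'$ in place of $P$. Constants in $O(\eps)$ and $O(\eps^2)$ do not depend on $\eps$ or on $P'\in\p(P,\eps)$.

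\smallskip\noindent{\em Prizes.}
Let $T$ be a subtournament, and let $h\in[0,1]^T$ be a vector of prizes, $h_i$ being paid if $i$ wins $T$. The worst drop of the expected prize is
\[
D_\eps(T,h)=\sup_{P'\in\p(P,\eps)}h^\top(x_T-x'_T).
\]
This equals $d_\eps(i^*,P,\sigma)$ when $T=[N]$ and $h$ is the indicator vector of $i^*$.

Suppose that $T$ has halves $L$ and $R$, and write $a=x_L$ and $b=x_R$. For $i\in L$ and $j\in R$ put
\[
M_{ij}=P_{ij}h_i+P_{ji}h_j,\qquad
G_{ij}=\begin{cases}
h_i-h_j&\text{if }h_i>h_j\text{ and }P_{ij}>0,\\
h_j-h_i&\text{if }h_j>h_i\text{ and }P_{ji}>0,\\
0&\text{otherwise.}
\end{cases}
\]
Thus $M_{ij}$ is the expected prize from a final between $i$ and $j$. The number $G_{ij}$ is the gap between their prizes, unless the player with the larger prize is already certain to lose. The entries of $Mb$ and $M^\top a$ are averages of prizes, so these are prize vectors for $L$ and $R$, respectively.

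\begin{lemma}[Splitting at the final]\label{lem}
For $0<\eps\le\xi(P)$,
\[
D_\eps(T,h)=D_\eps(L,Mb)+D_\eps(R,M^\top a)+\eps\,a^\top Gb+O(\eps^2).
\]
\end{lemma}

\begin{proof}
The two finalists are independent, so $h^\top x_T=a^\top Mb$ and $h^\top x'_T={a'}^\top M'b'$. The entries of $a$, $M$ and $b$ are polynomials in $P$, so they change by $O(\eps)$ when $P$ is replaced by $P'$. Multiplying out, and discarding the terms that contain two or more changes, we get
\begin{equation}\label{eq:split}
h^\top(x_T-x'_T)=(a-a')^\top Mb+a^\top M(b-b')+a^\top(M-M')b+O(\eps^2).
\end{equation}
The first summand depends on $P'$ only through pairs inside $L$, the second only through pairs inside $R$, and the third only through pairs with one player in each half. Different pairs are perturbed independently, so the three summands can be maximized separately.

By definition, the suprema of the first two are $D_\eps(L,Mb)$ and $D_\eps(R,M^\top a)$. The third summand is
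\[
\sum_{i\in L,\,j\in R}a_ib_j\,(P_{ij}-P'_{ij})(h_i-h_j).
\]
It is maximized by lowering, in every pair, the chance of the player with the larger prize as far as possible. As $\eps\le\xi(P)$, that chance falls by $\eps$ if it is positive and by $0$ otherwise. The maximum is therefore $\eps\,a^\top Gb$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $s(T,h)=0$ if $T$ is a single player, and otherwise
\begin{equation}\label{eq:rec}
\boxed{\,s(T,h)=s(L,Mb)+s(R,M^\top a)+a^\top Gb.\,}
\end{equation}
A single player has $D_\eps=0$, so Lemma~\ref{lem} and induction give $D_\eps(T,h)=s(T,h)\,\eps+O(\eps^2)$ for all $T$ and $h$. Hence the slope is $s([N],h)$, where $h$ is the indicator vector of $i^*$.

To compute it, first tabulate all the $x_T$ by~\eqref{eq:up}, and then evaluate~\eqref{eq:rec}. Each pass visits every subtournament $T$ once and spends $O(|T|^2)$ operations on it. The total is $\sum_{k=0}^n2^k\,O\bigl((N/2^k)^2\bigr)=O(N^2)$.

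Finally, the numbers stay short. By induction from the root, the prizes passed to $T$ are integer polynomials of degree at most $N-|T|$ in the entries of $P$. So every number computed is the value of an integer polynomial of degree at most $N$ in those entries. If $Q$ is the product of the denominators in $P$, every such number is an integer multiple of $Q^{-N}$. Its absolute value is at most $N$, since probabilities, prizes and the $N-1$ terms $a^\top Gb$ all lie in $[0,1]$. It therefore has polynomially many bits.
\end{proof}

In Example~\ref{ex} we have $a=(1,0)^\top$, $b=(\frac12,\frac12)^\top$ and $M=G=\left(\begin{smallmatrix}1&0\\0&0\end{smallmatrix}\right)$. The halves receive the prizes $(\frac12,0)$ and $(1,0)$, and~\eqref{eq:rec} returns $\frac12+1+\frac12=2$.

\subsection{Deterministic setting}
The faster deterministic bound of~\cite{CIT} follows from the same recursion. If $P$ is deterministic, the winners of all subtournaments are found in $O(N)$ steps. If $u$ wins $L$ and $v$ wins $R$, then $a$ and $b$ are the indicator vectors of $u$ and $v$. So~\eqref{eq:rec} needs only column $v$ of $M$, row $u$ of $M$, and the entry $G_{uv}$. This costs $O(|T|)$ steps at $T$, and $O(N\log N)$ steps in all.

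\subsection{Accuracy}
Theorem~\ref{thm:main} does not need the constant in $O(\eps^2)$, but the same induction provides it.

\begin{proposition}\label{prop}
If $0<\eps\le\xi(P)$, then $|d_\eps(i^*,P,\sigma)-\wh d_\eps(i^*,P,\sigma)|\le N^2\eps^2$. In particular, the error is at most $c\eps$ if also $\eps\le cN^{-2}$.
\end{proposition}

\begin{proof}
We show by induction that $|D_\eps(T,h)-s(T,h)\eps|\le|T|^2\eps^2$ for all $h\in[0,1]^T$. This is clear for a single player, so let $|L|=|R|=m$.

Play $L$ under $P$ and under $P'$ simultaneously, deciding corresponding matches by the same uniform random number. As long as the two runs agree, the next match separates them with probability at most $\eps$. There are $m-1$ matches, so the winners differ with probability at most $(m-1)\eps$. Hence $\|a-a'\|_1\le2(m-1)\eps$, and the same bound holds for $\|b-b'\|_1$.

The remainder in~\eqref{eq:split} is exactly
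\[
(a'-a)^\top(M-M')b'+a^\top(M-M')(b'-b)-(a-a')^\top M(b-b').
\]
The entries of $M-M'$ lie in $[-\eps,\eps]$, so each of the first two terms has absolute value at most $2(m-1)\eps^2$. The entries of $a-a'$ sum to zero, so the last term is unchanged if we subtract $\frac12$ from every entry of $M$. Its absolute value is thus at most $\frac12\|a-a'\|_1\|b-b'\|_1\le2(m-1)^2\eps^2$. Altogether the remainder, and with it the error in Lemma~\ref{lem}, has absolute value at most $2(m^2-1)\eps^2$. Adding the inductive error $m^2\eps^2$ for each half gives at most $(2m)^2\eps^2$.
\end{proof}

\subsection{Consequences}

\begin{corollary}[\cite{CIT}]\label{cor}
RTFP and RPTFP, with rational inputs, are NP-complete.
\end{corollary}

\begin{proof}
We argue as in~\cite{CIT}. A draw is a certificate, and it can be checked in polynomial time by~\eqref{eq:up} and Theorem~\ref{thm:main}. By~\eqref{eq:rec} every slope is at most $N-1$. So RTFP with $c=N$ is the problem of Theorem~\ref{thm:tfp}, and both problems are NP-hard.
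\end{proof}

\section{Conclusion}
With prizes in place of a distinguished player, the first-order drop of a tournament splits into contributions from its two halves and its final. This gives the theorem of~\cite{CIT} for all comparison matrices, with a quadratic number of arithmetic operations. The splitting holds only to first order, since the remainder in~\eqref{eq:split} couples the three parts. We make no claim about computing $d_\eps$ exactly.

\end{document}
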